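# Two responses can restore root-n inference in partially linear regression with measurement error of unknown distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially linear model is considered in which $m$ responses depend nonparametrically on a $d$-dimensional covariate observed with additive error. The measurement error and the vector of response errors are independent of each other and of the covariates. Their distributions are unknown, and there are no replicates or instruments. The measurement error needs only mean zero and ten moments, so it may be normal. The response errors may be correlated, but their characteristic function must be bounded below by a negative power. For bounded covariates with overlap and convex latent support, and for sufficiently smooth regression functions, we construct a root-$n$ asymptotically normal estimator of the linear coefficients and of the measurement error variance, under one geometric condition. For $d=1$ the condition holds whenever $m\ge2$ and the regression curve is regular, is not straight, and meets itself at most finitely often. For $m\ge 2d+1$ it holds generically. In contrast, for $m=d$ we exhibit smooth identified models near which no estimator attains the rate $n^{-1/4-\delta}$, for any $\delta>0$.

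Keywords: multivariate regression, partially linear model, errors in variables, unknown error distribution, asymptotic normality, Engel curves

## 1. Introduction

Let the conditional mean of a response $Y$ be $\beta^\top X+g(T)$, with $g$ unknown, and put $\gamma(t)=E(X\mid T=t)$. The root-$n$ theory that began with Robinson (1988) rests on the equation

$$E\big[\{X-\gamma(T)\}\{Y-\beta^\top X-g(T)\}^\top\big]=0. \tag{1.1}$$

It remains true if either $\gamma$ or $g$ is replaced by a wrong function (Robins and Rotnitzky, 2001). When only $W=T+U$ is observed, neither factor can be evaluated. If $U$ is normal, deconvolution recovers the two functions only at a logarithmic rate (Fan and Truong, 1993). The question is whether root-$n$ inference on $\beta$ is still possible.

Liang (2000) proposed a deconvolution version of Robinson's estimator. Yalaz and Tez (2020) extended it to several responses and stated root-$n$ normality for known ordinary-smooth and super-smooth error distributions. We do not rely on that statement. Its proof bounds a sum by $n$ times two $o(1)$ factors and then treats the bound as $o(1)$. Lee *et al.* (2018) obtained root-$n$ consistency for a known error distribution in a limited range of smoothness. With normal error, the estimators of Taupin (2001) and Butucea and Taupin (2008) for parametric regression reach the root-$n$ rate only for special regression functions.

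Less is available when the error distribution is unknown. Schennach and Hu (2013) proved identification without side information and studied estimation of a parametric regression function. Gassiat *et al.* (2022) and Capitao-Miniconi *et al.* (2023) proved identification and logarithmic rates for multivariate signals with unknown noise. Additional variables are commonly used as conditionally independent proxies (Hu and Schennach, 2008; Miao *et al.*, 2018) or through a linear factor structure (Bing *et al.*, 2022). Neither approach covers nonlinear responses with arbitrarily dependent errors.

We show that the multivariate response of Yalaz and Tez can itself supply the missing information. We observe $n$ independent copies of $(X,W,Y)\in\mathbb R^p\times\mathbb R^d\times\mathbb R^m$, where

$$Y=\beta^\top X+g(T)+\varepsilon,\qquad W=T+U. \tag{1.2}$$

Here $(X,T)$, $U$ and $\varepsilon$ are independent, and all three distributions are unknown. The targets are the $p\times m$ matrix $\beta$ and $\Omega=\operatorname{Var}(U)$.

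Under the boundedness, overlap and smoothness conditions of Section 3, both targets have root-$n$ asymptotically normal estimators if two requirements are met. The characteristic function of $\varepsilon$ must be bounded below by a negative power, and one pair of points $u,v$ must be stably recoverable from $g(u)+g(v)$. For scalar $T$, any regular curve that is not straight and has finitely many self-intersections has such a pair. No response has to be monotone, $T$ need not have a density, and nothing is assumed about the characteristic function of $U$. To our knowledge, no valid root-$n$ result for $\beta$ with nonparametric $g$ has covered normal measurement error of unknown variance. Lower bounds show that the conclusion can fail with a single response, and with normal response errors for any number of responses.

The proof compares two candidate models through the sum $g(T)+\tilde g(\tilde T)$ of independent signals, one from each. This removes the unknown response error, as the cross relation does in blind channel identification (Xu *et al.*, 1995), but doubles the latent dimension. We then use (1.1) with $g$ from one model and $\gamma$ from the other. The result is an exact formula for the difference between the two coefficient matrices, so no convergence rate for $g$ or $\gamma$ is needed.

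Section 2 constructs the estimators and Section 3 states the results. Section 4 interprets them for Engel curves and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Construction of estimators

Fix $\alpha>0$ and an integer $s>\alpha+(p+m)/2$, and put $r=s-\alpha$. Let $\mathcal P$ be the set of laws of $(X,W,Y)$ allowed by Assumptions 1–3 below. By Lemma 1, each $P\in\mathcal P$ determines the laws of $(X,T)$, $U$ and $\varepsilon$, the support $\mathcal T$ of $T$, the functions $g,\gamma$ on $\mathcal T$, and

$$\vartheta(P)=(\operatorname{vec}\beta,\operatorname{vech}\Omega).$$

We write $Qf=\int f\,dQ$ and denote the empirical law by $\mathbb P_n$.

**Initial fit.** Let $\mathcal H$ consist of the real functions $\psi(x,w,y)=\sum_{|j|\le5}w^jh_j(x,y)$ with $h_j$ in the Sobolev space $H^r(\mathbb R^{p+m})$, and put $\|\psi\|_{\mathcal H}^2=\sum_j\|h_j\|_{H^r}^2$. For a signed measure $Q$ define

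$$\|Q\|^2=\sum_{|j|\le5}\int\frac{|Q[w^je^{i(\eta^\top x+\xi^\top y)}]|^2}{(1+|\eta|^2+|\xi|^2)^{r}}\,d\eta\,d\xi+\int\big|Q[e^{i\zeta^\top(x,w,y)}]\big|^2e^{-|\zeta|^2}d\zeta .$$

With the corresponding normalization of the Sobolev norm, the Cauchy–Schwarz inequality and a variance calculation give

$$|Q\psi|\le\|Q\|\,\|\psi\|_{\mathcal H},\qquad \sup_{P\in\mathcal P}E_P\|\mathbb P_n-P\|^2\le C_0/n. \tag{2.1}$$

The constant $C_0$ is explicit in terms of the bound on $E|W|^{10}$, and is finite because $2r>p+m$. Let $\hat P$ be a measurable minimizer of $\|\mathbb P_n-P\|$ over the compact set $\mathcal P$.

**Correction.** Call distinct interior points $u^*,v^*$ of $\mathcal T$ a *separating pair* if

1. the $m\times2d$ matrix $[Dg(u^*),Dg(v^*)]$ has rank $2d$;
2. for $u,v\in\mathcal T$, the equality $g(u)+g(v)=g(u^*)+g(v^*)$ implies $\{u,v\}=\{u^*,v^*\}$.

Suppose $P_0\in\mathcal P$ has such a pair, with sum $y^*$. Choose an $m\times(m-2d)$ matrix $H$ that completes the matrix in condition 1 to an invertible one. Choose also a finite set $\mathcal C$ of vectors $c=(a,b)\in\mathbb R^d\times\mathbb R^{m-2d}$ such that

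- $a^\top(u^*-v^*)\ne0$ for every $c\in\mathcal C$;
- $\mathcal C$ spans $\mathbb R^{m-d}$;
- the matrices $aa^\top$ span the symmetric $d\times d$ matrices.

Let $P,\tilde P$ be near $P_0$, with tildes marking the quantities of $\tilde P$. For $y$ in a small open ball $\mathcal Y$ about $y^*$, the equation

$$g(u)+\tilde g(v)+Hq=y \tag{2.2}$$

has a solution $(u_1,v_1,q_1)(y)$ near $(u^*,v^*,0)$ and a solution $(u_2,v_2,q_2)(y)$ near $(v^*,u^*,0)$ (Lemma 2). If $m=2d$, then $H$, $q$ and $b$ are absent.

For $c\in\mathcal C$ put $\tau_i=a^\top u_i+b^\top q_i$ and $\tilde\tau_i=a^\top v_i+b^\top q_i$. Define three polynomials in a scalar $z$, with coefficients depending on $y$:

$$N=(z-\tau_1)(z-\tau_2),\qquad \tilde N=(z-\tilde\tau_1)(z-\tilde\tau_2),\qquad 
\Gamma=\frac{(z-\tilde\tau_2)\tilde\gamma(v_1)-(z-\tilde\tau_1)\tilde\gamma(v_2)}{\tilde\tau_1-\tilde\tau_2}.$$

We use test functions of two types,

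$$G(x,z,y)=\chi(y)z^jN\tilde N\qquad\text{and}\qquad G(x,z,y)=\chi(y)z^j(x_l-\Gamma_l)N, \tag{2.3}$$

where $\chi\in C_c^\infty(\mathcal Y)$, $j\in\{0,1\}$ and $1\le l\le p$. Both have degree at most five in $z$.

On such polynomials the operator $\mathsf M_a=\sum_{k=0}^5E\{(a^\top U)^k\}\,\partial_z^k/k!$ is invertible. Obtain $G^\#$ from $G$ by applying $\mathsf M_a^{-1}$ and dividing the Fourier transform in $y$ by the characteristic function $\phi_\varepsilon$. As in the corrected score method (Stefanski, 1989),

$$E\,G^\#(x,z+a^\top U,y+\varepsilon)=G(x,z,y). \tag{2.4}$$

With $D=y-\tilde\beta^\top x+\tilde g(\tilde T)$, set

$$\psi_G(x,w,y)=\chi_0(x)\,E\big[G^\#(x,a^\top w,D)-G^\#(\tilde X,a^\top\tilde W,D)\big]. \tag{2.5}$$

The expectation is over the variables of $\tilde P$. The fixed function $\chi_0\in C_c^\infty$ equals one on the ball $|x|\le M$ of Assumption 1.

Lemma 5 gives a neighborhood $\mathcal U$ of $P_0$ and a vector $\Psi_{P,\tilde P}$ of finite linear combinations of the $\psi_G$ such that

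$$\vartheta(P)-\vartheta(\tilde P)=P\Psi_{P,\tilde P},\qquad \tilde P\Psi_{P,\tilde P}=0\qquad(P,\tilde P\in\mathcal U). \tag{2.6}$$

The pair need not be known. The neighborhoods $\mathcal U_\iota$ obtained from all such $P_0$ cover an open subset of the metric space $\mathcal P$. Fix a locally finite continuous partition of unity $\{\pi_\iota\}$ subordinate to this cover. Put $\Psi_P=\sum_\iota\pi_\iota(P)\Psi^\iota_{P,P}$ on that subset and $\Psi_P=0$ elsewhere. Our one-step estimator and its variance estimator are

$$\hat\vartheta=\vartheta(\hat P)+\mathbb P_n\Psi_{\hat P},\qquad \hat V=\mathbb P_n\big[\Psi_{\hat P}\Psi_{\hat P}^\top\big]. \tag{2.7}$$

## 3. Main results

Fix $M>1$ and a continuous function $\varrho:(0,1]\to(0,1]$, which may tend to zero arbitrarily fast at the origin. The class $\mathcal P$, and hence the estimators, depend only on the dimensions and on $M,\varrho,\alpha,s$.

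**Assumption 1.** Almost surely, $|X|\le M$ and $\Sigma(T):=\operatorname{Var}(X\mid T)\succeq M^{-1}I_p$. The unknown support $\mathcal T$ is a convex subset of $[-M,M]^d$, and $\Pr(|T-t|\le\delta)\ge\varrho(\delta)$ for $t\in\mathcal T$ and $0<\delta\le1$.

**Assumption 2.**

i. $|\beta|\le M$. The functions $g$ and $\gamma$ extend to $[-M,M]^d$ so that their derivatives of orders $0,\dots,s$ are bounded by $M$ and are $M$-Lipschitz.

ii. For some $t_0\in\mathcal T$, $|g(t)-g(t_0)|\ge|t-t_0|/M$ for all $t\in\mathcal T$.

**Assumption 3.** The vectors $(X,T)$, $U$ and $\varepsilon$ are independent, and

i. $EU=0$, $E|U|^{10}\le M$, $E\varepsilon=0$ and $E|\varepsilon|^2\le M$;

ii. $|\phi_\varepsilon(\xi)|\ge M^{-1}(1+|\xi|)^{-\alpha}$ for all $\xi\in\mathbb R^m$.

For suitable $M$ and $\alpha$, part ii holds for multivariate Laplace errors and for any linear transformation of independent centered Laplace or gamma variables. It fails for normal $\varepsilon$.

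The last assumption concerns only the true law.

**Assumption 4.** There is a separating pair.

Assumption 4 requires $m\ge2d$. It implies Assumption 2(ii) for large $M$, with $t_0=u^*$. An example with $m=2d$ is $g(t)=(t,t_1t)$, for which any two interior points with different first coordinates form a separating pair.

**Proposition 1.** Let $g$ be of class $C^2$ and let $\mathcal T$ be compact and convex with nonempty interior.

i. Let $d=1$. Suppose that $g'$ never vanishes, that only finitely many points of $\mathcal T$ share their $g$-value with another point, and that $g(\mathcal T)$ is not contained in a line. Then Assumption 4 holds.

ii. Let $m\ge2d+1$. Then Assumption 4 holds for $g+h$, for Lebesgue-almost every polynomial map $h$ of degree at most two.

Our main result is the following.

**Theorem 1.** Let $P_0$ satisfy Assumptions 1–4, with $s>\alpha+(p+m)/2$.

i. There are a neighborhood $\mathcal U_0$ of $P_0$ in $\mathcal P$ and a constant $C$ such that, for all $n$,
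$$\sup_{P\in\mathcal U_0}E_P|\vartheta(\hat P)-\vartheta(P)|^2\le C/n .$$

ii. Under $P_0$,
$$\sqrt n\{\hat\vartheta-\vartheta(P_0)\}=\sqrt n\,\mathbb P_n\Psi_{P_0}+o_p(1)\ \Rightarrow\ N(0,V),$$
where $V=P_0[\Psi_{P_0}\Psi_{P_0}^\top]$ is finite, possibly singular, and $\hat V\to V$ in probability.

iii. For $0<\eta<1$, the set $\{\vartheta(P):P\in\mathcal P,\ \|\mathbb P_n-P\|^2\le C_0/(n\eta)\}$ has coverage at least $1-\eta$ for every $n$ and every law in $\mathcal P$. Under $P_0$ its diameter is $O_p(n^{-1/2})$.

The next theorem shows that neither Assumption 4 nor Assumption 3(ii) can be dropped. Let $f(z)\propto\exp\{-1/(1-z^2)\}$ be the bump density on $(-1,1)$, and put
$$R_n(\mathcal U)=\inf_{\check\beta}\sup_{P\in\mathcal U}E_P|\check\beta-\beta|,$$
where the infimum is over all estimators.

**Theorem 2.** Under $P_0$, let $\beta=0$, let $X$ be uniform on $\{-1,1\}$ and independent of $T$, and let $U$ be standard normal. In both parts take $M$ large enough and $\varrho$ small enough, depending on $P_0$ and $s$.

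i. Let $m=d$, $\alpha\ge2d$ and $g(t)=(g_0(t_1),\dots,g_0(t_d))$, where $g_0$ is any $C^\infty$ diffeomorphism of $\mathbb R$. Let the $g_0(T_j)$ be independent with density $f$, and let the $\varepsilon_j$ be independent standard Laplace variables. Then, for every neighborhood $\mathcal U$ of $P_0$ in $\mathcal P$ and every $\delta>0$,
$$n^{1/4+\delta}R_n(\mathcal U)\to\infty .$$

ii. Let $d=1$ and let $m$ be arbitrary. Let $T$ have density $f$, and let $g=g_0$ be any $C^\infty$ curve satisfying Assumption 2(ii). In the definition of $\mathcal P$, replace Assumption 3(ii) by $\varepsilon\sim N(0,I_m)$. Then $n^\delta R_n(\mathcal U)\to\infty$ for every neighborhood $\mathcal U$ of $P_0$ and every $\delta>0$.

Both statements remain true if the law of $U$ is known.

For scalar $T$, the second response can therefore change the rate. In the model of Theorem 2(i) with $d=1$, the coefficient is identified, but no local minimax rate has exponent above $1/4$. Add a response with an independent Laplace error whose smooth regression function is not an affine function of $g_0$ on $\mathcal T$. By Proposition 1 and Theorem 1, with $\alpha\ge4$, the same coefficient is now estimable at the root-$n$ rate.

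## 4. Applications to Engel curves

Let $Y$ contain budget shares, $X$ household characteristics and $T$ true log income, observed with additive error. In the quadratic system of Banks *et al.* (1997), at fixed prices, $g(t)=c_0+c_1t+c_2t^2$ with $c_j\in\mathbb R^m$.

If $c_1$ and $c_2$ are linearly independent, then $g(u)+g(v)$ determines $u+v$ and $u^2+v^2$, and every pair of distinct interior points is separating. One share that is linear and nonconstant in log income, together with one that has a quadratic term, is enough. The estimator does not use the quadratic form, and Proposition 1(i) covers far more general shapes. A system in which all shares are linear in log income traces a straight line and is not covered.

Shares that add up to one have linearly dependent errors. Assumption 3 permits this, since it bounds $|\phi_\varepsilon|$ only from below.

Yalaz and Tez (2020) set the reliability ratio of income to $0.85$ in their application. Under Assumptions 1–4 this ratio, $1-\Omega/\operatorname{Var}(W)$, can be estimated from the same cross section. Insert $\hat\Omega$ from (2.7) and the sample variance of $W$. The expansion in Theorem 1(ii) and the delta method show that the result is root-$n$ asymptotically normal.

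## 5. Discussion

Under Assumptions 1–4, the smoothness of the measurement error has no effect on the rate for $\beta$, and its distribution need not be known. The gain comes from the joint distribution of the responses, which equation-by-equation estimation discards.

The results are theoretical. The initial fit is an infinite-dimensional minimization, for which we give no algorithm or numerical study. We do not claim that $V$ is the efficiency bound or that the condition on $s$ is the weakest possible. Independence of the errors from the covariates is essential to the proof. For vector $T$, the range $d<m<2d$ remains open.

## Appendix

We first prove five lemmas. The identification step in Lemma 1 adapts the argument of Gassiat *et al.* (2022).

**Lemma 1.** The set $\mathcal P$ is compact under $\|\cdot\|$. Each $P\in\mathcal P$ determines $\beta$, the laws of $(X,T)$, $U$ and $\varepsilon$, and the restrictions of $g,\gamma$ to $\mathcal T$. If $P_k\to P$ in $\mathcal P$, then

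- $\vartheta(P_k)\to\vartheta(P)$, the three laws converge weakly, and the moments of $U$ up to order five converge;
- $\mathcal T_k\to\mathcal T$ in Hausdorff distance, and $g_k(t_k)\to g(t)$ whenever $\mathcal T_k\ni t_k\to t$;
- each compact subset of the interior of $\mathcal T$ eventually lies in $\mathcal T_k$, and $(g_k,\gamma_k)\to(g,\gamma)$ in $C^s$ on it.

**Proof:** *Compactness.* By the theorems of Prokhorov, Arzelà–Ascoli and Blaschke, any sequence of models has a subsequence along which $\beta_k$ and the points $t_0$ converge, the three laws converge weakly, $g_k,\gamma_k$ converge in $C^s$, and the supports converge to a convex set.

The lower bound $\varrho$ passes to the limit and makes this convex set the support of the limit law. The conditions on $E(X\mid T)$ and $\operatorname{Var}(X\mid T)$ pass to the limit when tested against nonnegative continuous functions of $T$. The other assumptions are preserved by Fatou's lemma, uniform integrability and pointwise convergence. Dominated convergence gives convergence of the observed laws in $\|\cdot\|$.

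*Identification.* Put
$$\Phi(\eta,\omega,\xi)=E\exp\big[i\eta^\top X+i\omega^\top T+i\xi^\top\{\beta^\top X+g(T)\}\big].$$
This function is entire and of exponential type.

For each complex $\xi$, the function $\Phi(\cdot,\cdot,\xi)$ is not identically zero, being the Fourier transform of a nonzero complex measure. For each complex $\omega$, the function $\Phi(\cdot,\omega,\cdot)$ is not identically zero either. Indeed, $\xi\mapsto\Phi(-\beta\xi,\omega,\xi)$ is the Fourier transform of the measure $A\mapsto E[e^{i\omega^\top T};\,g(T)\in A]$. By Assumption 2(ii), this measure is nonzero on small balls about $g(t_0)$.

Suppose two models give the same $P$. Near the origin, and hence as meromorphic functions,
$$\tilde\Phi=R_1(\omega)R_2(\xi)\,\Phi,\qquad R_1=\frac{\tilde\Phi(0,\omega,0)}{\Phi(0,\omega,0)},\qquad R_2=\frac{\tilde\Phi(0,0,\xi)}{\Phi(0,0,\xi)}.$$
Given $\omega_0$, choose $(\eta,\xi)$ such that $\Phi(\eta,\omega_0,\xi)\ne0$ and $R_2(\xi)$ is finite and nonzero. Then $R_1$ is holomorphic near $\omega_0$. Thus $R_1$ is entire, and by symmetry so is $1/R_1$.

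For real $\omega$, Hadamard's factorization theorem now gives $R_1(z\omega)=e^{cz}$. Here $c=0$, because $ET=EW=E\tilde T$. Hence $R_1=1$, and $R_2=1$ in the same way.

It follows that $\Phi=\tilde\Phi$. The characteristic functions of the errors then agree on dense sets, and so everywhere. Also $(\beta-\tilde\beta)^\top X=\tilde g(T)-g(T)$ almost surely. Conditional variances give $\beta=\tilde\beta$, and continuity gives $g=\tilde g$ and $\gamma=\tilde\gamma$ on $\mathcal T$.

*Continuity.* The listed convergences follow from the subsequence argument and uniqueness. The inclusion in the last item holds for any Hausdorff-convergent sequence of convex sets. □

In Lemmas 2–5, $P_0$ satisfies Assumption 4 and the notation is that of Section 2. Variables from $P$ and $\tilde P$ are independent, and
$$S_\lambda=g(T)+\tilde g(\tilde T)+\lambda(\beta-\tilde\beta)^\top X .$$

**Lemma 2.** There are a ball $\mathcal Y$ about $y^*$ and a neighborhood $\mathcal U$ of $P_0$ such that the following hold for $P,\tilde P\in\mathcal U$.

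i. The two solutions of (2.2) exist on $\mathcal Y$ and depend continuously on $(P,\tilde P)$ in $C^s(\mathcal Y)$. For $c\in\mathcal C$, the differences $\tau_1-\tau_2$ and $\tilde\tau_1-\tilde\tau_2$ are bounded away from zero.

ii. Almost surely on $\{S_0\in\mathcal Y\}$, $(T,\tilde T,0)=(u_i,v_i,q_i)(S_0)$ for $i=1$ or $i=2$.

iii. If $P=\tilde P$, then $v_1=u_2$, $v_2=u_1$ and $q_1=q_2$.

**Proof:** Let $\Lambda(u,v,q)$ be the left side of (2.2), and let $J$ be its derivative at $(u^*,v^*,0)$ when $P=\tilde P=P_0$. Choose a small closed ball $O_1$ about this point, and let $O_2$ be its image under the exchange of $u$ and $v$.

By Lemma 1, $\|J^{-1}D\Lambda-I\|\le1/2$ on $O_1$ for $P,\tilde P$ near $P_0$. The contraction principle gives a unique solution in $O_1$ for $y$ near $y^*$, and the chain rule gives continuous dependence in $C^s$. The same holds in $O_2$. At $y^*$ and $P_0$ the differences in part i equal $\pm a^\top(u^*-v^*)\ne0$. This proves part i, and uniqueness gives part iii.

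For small $\mathcal Y$ and $\mathcal U$, every $(t,\tilde t)\in\mathcal T\times\tilde{\mathcal T}$ with $g(t)+\tilde g(\tilde t)\in\mathcal Y$ has $(t,\tilde t,0)\in O_1\cup O_2$. Otherwise Lemma 1 would give a limiting pair that violates condition 2 of a separating pair. Part ii follows from uniqueness. □

**Lemma 3.** For each fixed choice of $c,\chi,j,l$ and type in (2.3), the map $(P,\tilde P)\mapsto\psi_G$ is continuous from $\mathcal U^2$ into $\mathcal H$.

**Proof:** Write $G=\sum_{|e|\le1,\,k\le5}x^ez^kG_{ek}(y)$. By Lemmas 1 and 2, the compactly supported functions $G_{ek}$ vary continuously in $C^s$, and so in $H^s(\mathbb R^m)$.

By Assumption 3(ii), division of the Fourier transform by $\phi_\varepsilon$ maps $H^s$ into $H^r$ with uniformly bounded norm. It is strongly continuous in $P$ by dominated convergence. The coefficients of $\mathsf M_a^{-1}$ are continuous in $P$. Since $r>m/2$, the resulting Fourier transforms are integrable, which also justifies (2.4).

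The expectation in (2.5) acts through the Fourier multipliers $E[\tilde X^e(a^\top\tilde W)^ke^{i\xi^\top\tilde g(\tilde T)}]$. These are uniformly bounded and, for each $\xi$, continuous in $\tilde P$.

Finally, $(h,\tilde\beta)\mapsto\chi_0(x)x^eh(y-\tilde\beta^\top x)$ is continuous into $H^r(\mathbb R^{p+m})$. It is a tensor product with a fixed $C_c^\infty$ function, followed by an invertible linear change of variables. □

On polynomials of degree at most five, define $\kappa_{c,2},\dots,\kappa_{c,5}$ by
$$\tilde{\mathsf M}_a\mathsf M_a^{-1}=1+\sum_{k=2}^5\kappa_{c,k}\partial_z^k .$$
There is no first-order term because the errors are centered. Also
$$2\kappa_{c,2}=a^\top(\tilde\Omega-\Omega)a. \tag{A.1}$$
For a $p\times m$ matrix $\Delta$ and an array $\mathbf k=(\mathbf k_{c,k})$, define the linear form

$$
\begin{aligned}
A_G(\Delta,\mathbf k)={}&\int_0^1E\Big[X^\top\Delta\big\{\nabla_yG(X,a^\top T,S_\lambda)-\nabla_yG(\tilde X,a^\top\tilde T,S_\lambda)\big\}\Big]d\lambda\\
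&-\sum_{k=2}^5\mathbf k_{c,k}\,E\,\partial_z^kG(\tilde X,a^\top\tilde T,S_1).
\end{aligned}
$$

Its coefficients are continuous in $(P,\tilde P)$ by Lemmas 1 and 2.

**Lemma 4.** For $P,\tilde P\in\mathcal U$, we have $\tilde P\psi_G=0$ and $P\psi_G=A_G(\beta-\tilde\beta,\kappa)$.

**Proof:** Evaluate (2.5) at a second independent observation from $\tilde P$, marked with a bar. Then $D=\tilde g(\bar T)+\tilde g(\tilde T)+\bar\varepsilon$. Exchanging $(\bar X,\bar T,\bar U)$ with $(\tilde X,\tilde T,\tilde U)$ preserves the joint law and $D$, and it exchanges the two terms of (2.5). Hence $\tilde P\psi_G=0$.

At an observation from $P$ we have $D=S_1+\varepsilon$. Averaging over $\varepsilon$, $U$ and $\tilde U$ gives

$$P\psi_G=E\,G(X,a^\top T,S_1)-E\,G(\tilde X,a^\top\tilde T,S_1)-\sum_{k=2}^5\kappa_{c,k}E\,\partial_z^kG(\tilde X,a^\top\tilde T,S_1). \tag{A.2}$$

By Lemma 2(ii), on $\{S_0\in\mathcal Y\}$,
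$$N(a^\top T,S_0)=0,\qquad \tilde N(a^\top\tilde T,S_0)=0,\qquad \Gamma(a^\top\tilde T,S_0)=\tilde\gamma(\tilde T).$$
Thus $G(X,a^\top T,S_0)=0$ for both types. For the first type, $G(\tilde X,a^\top\tilde T,S_0)=0$ as well. For the second type, this quantity is $\tilde X_l-\tilde\gamma_l(\tilde T)$ times a function of $(T,\tilde T)$, so it has mean zero.

The first two expectations in (A.2) therefore vanish when $S_1$ is replaced by $S_0$. Integrating their derivatives in $\lambda$ proves the claim. □

**Lemma 5.** After $\mathcal U$ is reduced if necessary, there is a vector $\Psi_{P,\tilde P}$ that satisfies (2.6) and whose components are continuous maps from $\mathcal U^2$ into $\mathcal H$.

**Proof:** Take $P=\tilde P=P_0$ and suppose that $A_G(\Delta,\mathbf k)=0$ for every $G$ in (2.3). We show that $(\Delta,\mathbf k)=0$.

Here $S_\lambda=S:=g(T)+g(\tilde T)$ and $\tilde N=N$. By exchangeability and Lemma 2, conditionally on $S=y\in\mathcal Y$, the pair $(T,\tilde T)$ equals $(u_1,u_2)(y)$ or $(u_2,u_1)(y)$, each with probability $1/2$. Below, "almost every" refers to the law of $S$, which gives positive mass to $\mathcal Y$.

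*First type.* The gradients in $A_G$ vanish, because $G$ contains the factor $N^2$. Since $\chi$ is arbitrary, for almost every $y\in\mathcal Y$ the functional
$$F\mapsto\frac12\sum_{i=1}^2\sum_{k=2}^5\mathbf k_{c,k}F^{(k)}(\tau_i)$$
vanishes at $N^2$ and $zN^2$. Put $\bar\tau=(\tau_1+\tau_2)/2$ and $\delta=(\tau_1-\tau_2)/2$, so that $N=(z-\bar\tau)^2-\delta^2$. Evaluating the functional at $N^2$ and $(z-\bar\tau)N^2$ gives
$$8\delta^2\mathbf k_{c,2}+24\mathbf k_{c,4}=0,\qquad 48\delta^2\mathbf k_{c,3}+120\mathbf k_{c,5}=0 .$$
Now $4\delta(S)^2=\{a^\top(T-\tilde T)\}^2$. This is not almost surely constant on $\{S\in\mathcal Y\}$, because $(u^*,v^*)$ is interior to the support of $(T,\tilde T)$. Hence $\mathbf k=0$.

*Second type.* At both $z=a^\top T$ and $z=a^\top\tilde T$ we have $N=0$, while $\Gamma$ equals $\gamma(T)$ and $\gamma(\tilde T)$ respectively. The second gradient in $A_G$ thus has conditional mean zero given $(X,T,\tilde T)$. Collecting the equations for $l=1,\dots,p$ gives
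$$E\big[\chi(S)(a^\top T)^j\,\Sigma(T)\,\Delta\,\nabla_yN(a^\top T,S)\big]=0,\qquad j=0,1 .$$
Since $\chi$ is arbitrary and $\tau_1\ne\tau_2$, it follows that $\Sigma(u_i)\Delta\nabla_yN(\tau_i,y)=0$ for $i=1,2$ and almost every $y\in\mathcal Y$.

Here $\Sigma(u_i)$ is invertible and $\nabla_yN(\tau_i,y)=-(\tau_i-\tau_{3-i})\nabla\tau_i(y)$. So there is a $y$ at which $\Delta\nabla\tau_i(y)=0$ for both $i$ and all $c\in\mathcal C$. Because $\mathcal C$ spans $\mathbb R^{m-d}$, the matrix $\Delta$ annihilates the gradient of every component of $(u_1,u_2,q_1)=(u_1,v_1,q_1)$. This map is a local diffeomorphism of $\mathbb R^m$. Hence $\Delta=0$.

*Conclusion.* The space of $(\Delta,\mathbf k)$ is finite dimensional, so finitely many forms $A_{G_1},\dots,A_{G_L}$ already have a trivial common kernel. Keep their $c,\chi,j,l$ and types fixed, and let $A(P,\tilde P)$ be the matrix of these forms. By continuity it has full column rank near $(P_0,P_0)$. With $\psi=(\psi_{G_1},\dots,\psi_{G_L})^\top$, Lemma 4 gives
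$$\big(\operatorname{vec}(\beta-\tilde\beta),\kappa\big)=(A^\top A)^{-1}A^\top P\psi .$$
By (A.1) and the choice of $\mathcal C$, a fixed matrix $B$ maps the left side to $\vartheta(P)-\vartheta(\tilde P)$. Take $\Psi_{P,\tilde P}=B(A^\top A)^{-1}A^\top\psi$, and apply Lemmas 3 and 4. □

**Proof of Theorem 1:** By (2.1) and Lemma 5,
$$|\vartheta(P)-\vartheta(\tilde P)|\le C\|P-\tilde P\| \tag{A.3}$$
for $P,\tilde P$ in some ball about $P_0$. Let $\mathcal U_0$ be the concentric ball of half the radius. Since $\vartheta$ is bounded, (A.3) holds with a larger $C$ for all $P\in\mathcal U_0$ and all $\tilde P\in\mathcal P$.

By the definition of $\hat P$, we have $\|\hat P-P\|\le2\|\mathbb P_n-P\|$. Together with (2.1) this proves part i. In part iii, coverage follows from Markov's inequality, and the diameter bound follows from (A.3).

For part ii, only finitely many $\pi_\iota(P_0)$ are positive. With probability tending to one, $\hat P$ belongs to all the corresponding $\mathcal U_\iota$. On that event put $\bar\Psi=\sum_\iota\pi_\iota(P_0)\Psi^\iota_{P_0,\hat P}$. By (2.6),
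$$\vartheta(P_0)-\vartheta(\hat P)=(P_0-\hat P)\bar\Psi,\qquad \hat P\Psi_{\hat P}=0,\qquad P_0\Psi_{P_0}=0 .$$
Therefore
$$\hat\vartheta-\vartheta(P_0)=\mathbb P_n\Psi_{P_0}+(\mathbb P_n-\hat P)(\Psi_{\hat P}-\Psi_{P_0})+(\hat P-P_0)(\bar\Psi-\Psi_{P_0}).$$
In each of the last two terms the signed measure has norm $O_p(n^{-1/2})$, and the function has $\mathcal H$-norm $o_p(1)$ by continuity. Both terms are $o_p(n^{-1/2})$ by (2.1).

Sobolev embedding gives $|\psi(x,w,y)|\le C\|\psi\|_{\mathcal H}(1+|w|^5)$. Since $E|W|^{10}<\infty$, the central limit theorem applies to $\Psi_{P_0}$. The same bound gives $\mathbb P_n|\Psi_{\hat P}-\Psi_{P_0}|^2=o_p(1)$, and hence $\hat V\to V$. □

**Proof of Proposition 1:** (i) Since the curve is not contained in a line, some linear functional is larger at an interior point than at both endpoints. Hence there is an open set of distant points $o\in\mathbb R^m$ for which every maximizer of $|g(t)-o|$ is interior. At such a maximizer, $o$ lies in the normal hyperplane to the curve.

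Choose $o$ outside the finitely many normal hyperplanes at multiple points, and let $t^*$ be a maximizer. Then $g(t^*)$ is attained only at $t^*$. The function $h(t)=\{g(t^*)-o\}^\top g(t)$ satisfies
$$h(t)-h(t^*)\le-\tfrac12|g(t)-g(t^*)|^2 .$$
So $t^*$ is the unique maximizer of $h$, and $h''(t^*)<0$. Near $t^*$, the function $x(t)=g'(t^*)^\top g(t)$ is a coordinate, and $h$ is a function of $x$ with negative second derivative.

Take distinct $u^*,v^*$ close to $t^*$. Any pair $u,v$ with the same sum of $g$-values has $h(u)+h(v)$ close to $2h(t^*)$, so both points lie in this coordinate neighborhood. By strict concavity, $x(u)+x(v)$ and $h(u)+h(v)$ determine $\{u,v\}$. The slopes $dh/dx$ at $u^*$ and $v^*$ differ, so $g'(u^*)$ and $g'(v^*)$ are linearly independent.

(ii) Fix distinct interior points $u^*,v^*$, and let $L$ be the dimension of the space of maps $h$. The quantities $u+v$ and $uu^\top+vv^\top$ determine $\{u,v\}$. Hence, if $\{u,v\}\ne\{u^*,v^*\}$, the linear map $h\mapsto h(u)+h(v)-h(u^*)-h(v^*)$ is onto $\mathbb R^m$.

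The triples $(u,v,h)$ that violate condition 2 for $g+h$ therefore lie in a $C^1$ manifold of dimension $L+2d-m<L$. Its projection onto the $h$ coordinates is a null set. Moreover, $h\mapsto[Dh(u^*),Dh(v^*)]$ is onto the $m\times2d$ matrices, so condition 1 also fails only on a null set. □

**Proof of Theorem 2:** We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws have $\chi^2$ divergence at most $C/n$, then the minimax absolute error between them is at least $c(C)>0$ times the distance between their coefficients.

Matching oscillations in $g$ and $\gamma$ are a standard device (Robins *et al.*, 2009). Perturbing an unknown error distribution at high frequencies goes back to Neumann (1997). Below, $\varphi$ denotes the standard normal density in any dimension, and densities in $x$ are taken with respect to the uniform law on $\{-1,1\}$.

(i) It suffices to treat $d=1$, since the other coordinates can be left independent and unchanged. Fix an integer $J\ge s+2$ and put $K=n^{1/(4J)}$, $a=K^{-J}=n^{-1/4}$ and $\rho=K^{-s-2}$. For $\lambda=1,2$ set
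$$\rho_\lambda=\lambda\rho,\qquad a_\lambda=\frac{\lambda a}{1-\rho_\lambda^2/2},\qquad b_\lambda=\frac{\rho_\lambda a_\lambda}{2}.$$
Let $\ell$ be $f'/f$ times a smooth cutoff at scale $1/K$ that equals one for $|z|\le1-2/K$ and zero for $|z|\ge1-1/K$. Then $\|\ell\|_{C^{s+1}}=O(K^{s+3})$, and $f\ell-f'$ is uniformly smaller than every power of $1/K$.

*The two signals.* In model $\lambda$, let $(X,Z)$ have density proportional to
$$f(z)\{1+b_\lambda x\ell(z)\}\big[1+\rho_\lambda x\cos\{K(z+b_\lambda x)\}\big].$$
Put $T=g_0^{-1}(Z+a_\lambda\cos KZ)$, define $g$ as the inverse of this map, and take $\beta=b_\lambda$.

Then $g\to g_0$ and $\gamma\to0$ in $C^{s+1}$ on compact sets. The density of $Z$ lies between $f/2$ and $2f$, and the map from $Z$ to $T$ is uniformly bi-Lipschitz. Assumptions 1 and 2 thus hold for large $n$.

Let $Y^\circ=Z+b_\lambda X$ be the response without its error. By Taylor's formula, $(X,Y^\circ)$ has density $f(y)(1+\rho_\lambda x\cos Ky)+O(a^2)$. Since $Kb_\lambda=O(a)$,
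$$g_0(T)=Y^\circ+a_\lambda\cos KY^\circ-b_\lambda X+O(a^2).$$
For $x=\pm1$, the choice of $a_\lambda$ and $b_\lambda$ gives the exact identity
$$(1+\rho_\lambda x\cos Ky)(a_\lambda\cos Ky-b_\lambda x)=\lambda a\cos Ky+b_\lambda x\cos2Ky .$$
With $h(w,y)=\varphi\{w-g_0^{-1}(y)\}$, the density of $(X,W,Y^\circ)$ is therefore

$$\mu_\lambda=fh+\lambda f\,(\rho xh+a\,\partial_yh)\cos Ky+b_\lambda xf\,\partial_yh\,\cos2Ky+O^*(a^2). \tag{A.4}$$

Here $O^*(a^2)$ denotes a function bounded by $Ca^2\varphi(w)e^{C|w|}1\{|y|\le2\}$.

*The two error laws.* Let $\mathsf p$ be the Hermite interpolation polynomial with values $0$, $1$ and $(b_2/b_1-1)^{1/2}$ at $1$, $0$ and $-1$, and with derivatives of orders $1,\dots,2J$ equal to zero at these points. Its coefficients stay bounded, since $b_2/b_1\to4$. Let $L$ be the signed measure with Fourier transform
$$\hat L(\xi)=1+\mathsf p\{\cos(\pi\xi/(2K))\}^2 .$$
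It is symmetric, has mass one and bounded total variation, and is supported within $O(1/K)$ of zero.

At $0$, $\pm K$ and $\pm2K$, the function $\hat L$ takes the values $1$, $2$ and $b_2/b_1$, and its first $2J$ derivatives vanish. Taylor's formula thus gives, for smooth $F$ and $j=0,1,2$,
$$L*\{F(y)\cos jKy\}=\hat L(jK)F(y)\cos jKy+O\big(K^{-2J}\|F\|_{C^{2J}}\big).$$
Applying this to (A.4), with convolution in $y$, yields $L*\mu_1=\mu_2+O^*(a^2)$.

Let $\nu(y)=e^{-|y|}/2$. Give $\varepsilon$ the density $L*\nu$ in model 1 and $\nu$ in model 2. Since $L*\nu=\nu\{1+O(1/K)\}$, the former is a symmetric probability density. Since $\hat L\ge1$, it satisfies Assumption 3. Both models belong to $\mathcal P$ and converge to $P_0$.

*The bound.* The observed densities $p_1=\nu*L*\mu_1$ and $p_2=\nu*\mu_2$ satisfy
$$|p_1-p_2|\le Ca^2\nu(y)\varphi(w)e^{C|w|},\qquad p_2\ge c\,\nu(y)\varphi(w)e^{-C|w|}.$$
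Their $\chi^2$ divergence is $O(a^4)=O(1/n)$, while $b_2-b_1\asymp\rho a=n^{-1/4-(s+2)/(4J)}$. As $J$ is arbitrary, part i follows.

(ii) Fix $J\ge2$ and put $K=n^{1/(2J)}$ and $a=K^{-s-2}$. Let $\Theta$ be uniform on $[0,2\pi]$. For $x=\pm1$, let $\omega_x$ be the polynomial of degree less than $J$ such that
$$E\{\omega_x(\cos\Theta)\,\mathsf q(\cos\Theta)\}=E\,\mathsf q(\cos\Theta+ax) \tag{A.5}$$
for every polynomial $\mathsf q$ of degree less than $J$. It exists by the Riesz representation, and the coefficients of $\omega_x-1$ are $O(a)$.

In both models take $g(t)=g_0(t)+a\cos(Kt)e_1$, where $e_1$ is the first coordinate vector. In model 1, $\beta=0$ and $(X,T)$ has density proportional to $f(t)\omega_x(\cos Kt)$. In model 2, $\beta=a^2e_1^\top$ and $(X,T)$ has density $f(t)$. For large $n$ both belong to the class, and both converge to $P_0$.

Up to a normalizing factor $1+O(K^{-J})$, the observed densities are
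$$\int f(t)\,\omega_x(\cos Kt)\,\varphi(w-t)\,\varphi\{y-g_0(t)-a\cos(Kt)e_1\}\,dt$$
and
$$\int f(t)\,\varphi(w-t)\,\varphi\{y-g_0(t)-a(\cos Kt+ax)e_1\}\,dt .$$
Expand the last factor in each about $y-g_0(t)$, with a remainder of order $a^J$. Every retained term is a $C_c^\infty$ function of $t$ times a trigonometric polynomial in $Kt$. The nonconstant harmonics contribute $O(K^{-J})$ by integration by parts, and the constant harmonics agree by (A.5).

The densities thus differ by at most $CK^{-J}\varphi(w)\varphi(y)e^{C(|w|+|y|)}$, and each is at least $c\,\varphi(w)\varphi(y)e^{-C(|w|+|y|)}$. Their $\chi^2$ divergence is $O(1/n)$, and the coefficients differ by $a^2=n^{-(s+2)/J}$. Again $J$ is arbitrary. □
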